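\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\bbR}{\mathbb{R}}

\title{\bf A Dimension-Free Inequality for Training to Estimate the Optimal Values of Subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An estimator of optimal values can be trained without solved instances by minimizing its deviation from the dynamic-programming equation on random sub-instances. The known inequality behind this method requires the average deviation to be exponentially small in the dimension. We prove that a small constant suffices for sparse random instances of Maximum Satisfiability, Maximum Independent Set and Maximum Cut, at every density. For any function of the residual instance, the mean-square deviation on uniformly random sub-instances of all dimensions up to $n$ bounds the underestimate of the optimum per variable, uniformly in $n$. Probably approximate optimal solutions follow if the deviation along the solver's own path is also small. For homogeneous estimators and smoothly distributed weights, they follow with no condition on paths.
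\end{abstract}

\section{Introduction}

Suppose an objective function $f$ of $n$ binary variables is drawn from a known distribution. Fixing some of the variables leaves a sub-instance, whose optimal value is the larger of the two optimal values obtained by fixing one more variable. Megiddo, Wasserkrug, Davidovich and Shtern \cite{mwds} proposed to train an estimator $V$ by sampling sub-instances and reducing its deviation $\delta$ from this equation. A related self-training scheme for independent sets appears in \cite{brusca}. The proposal rests on an inequality that bounds the error by the total deviation over the branching tree. If $\delta_k$ is the deviation at a uniformly random node with $k$ free variables, that inequality reads
\begin{equation}\label{old}
\EE\,|V^*(f)-V(f)|~\le~\sum_{k=1}^n 2^{\,n-k}\,\EE\,|\delta_k|~.
\end{equation}
Sampling controls the averages $\EE|\delta_k|$, so (\ref{old}) asks for exponential precision.

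The same obstacle is familiar in reinforcement learning. Bounds in terms of an average Bellman error carry a factor that measures how well the samples cover the states visited by an optimal policy \cite{munos,chen}, and in general that error is a poor indicator of accuracy \cite{fujimoto}. Here, given $f$, a random node of depth $j$ lies on a given optimal path with probability $2^{-j}$.

We show that, for the standard sparse random models of the three problems in the Examples section of \cite{mwds}, the dimension can be removed from the inequality altogether. Let $L_n(V)$ be the root-mean-square deviation on uniformly random sub-instances of instances of dimension at most $n$, as defined in Section \ref{sec:def}. Theorem \ref{main} gives a function $\omega$, which tends to $0$ at $0$ and depends on neither $n$ nor $V$, such that
\[
\tfrac1n\,\EE\,[V^*(f)-V(f)]~\le~\omega\big(L_n(V)\big)~.
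\]
The only requirement on $V$ is that it be a function of the residual instance, up to the names of the variables. The inequality says that a nearly consistent estimator cannot overlook much better solutions. This is the direction that normally requires coverage. In Section \ref{sec:sol} we show how to attain the estimated value, and so obtain solutions within a small multiple of $n$ of the optimum.

The proof makes no use of an optimal path. It compares dimension $N$ with dimension $N+M$, where $M$ is a constant. A nearly consistent estimator responds to a few added variables and terms as an exact maximum of some auxiliary function would. By a convexity argument, every exact maximum gains at least about the optimal value of an $M$-variable instance. Summing these gains proves the inequality.

The convexity argument is the interpolation method of spin-glass theory \cite{gt,fl,pt}, which was applied to the present problems by Bayati, Gamarnik and Tetali \cite{bgt}. Its use with an arbitrary auxiliary system is due to Aizenman, Sims and Starr \cite{ass}; see \cite{desanctis,panchenko} for sparse models. Salez \cite{salez} applied interpolation to graph parameters that are additive, Lipschitz and concave on all graphs. What is new here is that an arbitrary function, known only to satisfy the optimality equation approximately and on average, has enough structure for the method to apply. Size-independent guarantees of another kind, for predicting optima from local features, are given in \cite{le}.

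The result has three limitations. It does not assert that training will reach a small loss, and we prove that for independent sets of large average degree a natural class of networks cannot. The function $\omega$ involves the speed at which the expected optimum per variable converges, for which we prove no rate; for estimators of finite radius, such as message-passing networks, we obtain an explicit power of the loss instead. Finally, the Knapsack problem, which is also considered in \cite{mwds}, is not covered.

\section{Random real-valued functions of binary variables}\label{sec:def}

\begin{definition}\rm
An {\em ensemble} consists of an integer $K\ge2$, a density $\alpha>0$, and the distributions of a weight $h\in[-1,1]$, a weight $c\in[0,1]$ and a predicate $\beta:\{0,1\}^K\to\{0,1\}$. A random instance of dimension $N$ is
\[
f(x)=\sum_{v=1}^N h_v\,x_v+\sum_{i=1}^m c_i\,\beta_i(x_{v(i,1)},\ldots,x_{v(i,K)})~,
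\]
where $m$ is Poisson with mean $\alpha N$, the indices $v(i,j)$ are uniform on $\{1,\ldots,N\}$, and all choices are independent. Denote its distribution by $P_N$.
\end{definition}

The summands $c_i\beta_i$ are called {\em terms}, and $\deg v$ is the number of terms containing $v$. Thus, $\EE\deg v\le\alpha K$. Denote
\[
V^*(f)=\max_x f(x)~,\qquad a^*_N=\EE_{f\sim P_N}V^*(f)~.
\]
Throughout, $C$ is a constant that depends only on the ensemble and may change from line to line. Note that $0\le a_N^*\le CN$.

\begin{definition}\rm
For a finite nonempty set $S$ and a probability distribution $\mu$ on $\{0,1\}^S$, let
\[
Q_S(\mu)=\PP\big[\beta(\sigma_1(s),\ldots,\sigma_K(s))=0\mbox{ for all }s\in S\big]~,
\]
where $\sigma_1,\ldots,\sigma_K\sim\mu$ and $\beta$ are independent. The ensemble is {\em convex} if every $Q_S$ is a convex function.
\end{definition}

This condition involves only the distribution of $\beta$. It is verified for the three problems in Section \ref{sec:ex}.

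A {\em restriction} is a vector $\xi\in\{0,1,*\}^N$, where $*$ marks a free variable. We write $\xi[v\leftarrow b]$ for $\xi$ with its $v$th entry set to $b$. The {\em residual instance} $f^\bot_\xi$ consists of the free variables, their weights $h_v$, and the terms that contain a free variable, with the fixed values substituted. The remaining summands of $f$ are determined by $\xi$. Denote their sum by $f^{\rm fix}_\xi$.

\begin{definition}\rm
An {\em estimator} is a measurable real-valued function $V$ of residual instances that is invariant under renaming of variables and reordering of terms, and vanishes on the empty instance. Denote
\[
F(f,\xi)=f^{\rm fix}_\xi+V(f^\bot_\xi)
\]
and, for a free variable $v$,
\[
\delta(f,\xi,v)=\max_{b\in\{0,1\}}F(f,\xi[v\leftarrow b])-F(f,\xi)~.
\]
\end{definition}

The exact optimum $V^*$ is an estimator with $\delta=0$. Every estimator has the following property.
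\begin{itemize}
\item[(F)] Suppose variables and terms are added to an instance, and the restriction fixes all the added variables and all the variables of the added terms. Then $F$ increases by exactly the value of the added summands.
\end{itemize}
Indeed, the residual instance does not change.

\begin{definition}\rm
Let $f\sim P_N$, let $k$ be uniform on $\{1,\ldots,N\}$, and let $\xi$ fix the variables $k+1,\ldots,N$ to uniformly random values. Denote
\[
\varepsilon_N^2=\EE\,\delta(f,\xi,k)^2~,\qquad
L_n(V)^2=\varepsilon_n^2+\frac1n\sum_{N=1}^n\varepsilon_N^2~.
\]
\end{definition}

This loss differs from the one in \cite{mwds} in that it averages each level, squares the deviations, and includes the smaller dimensions. A sample requires three evaluations of $V$, and the sampling distribution does not depend on $V$. We always assume $L_n(V)<\infty$. Then $F(f,\xi)$ is square-integrable for $N\le n$, because it differs from the exact optimum by at most a finite sum of absolute deviations.

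For $0<\theta<1$, a {\em $\theta$-restriction} has independent entries, equal to $0$, $1$ and $*$ with probabilities $\theta/2$, $\theta/2$ and $1-\theta$. It is always drawn independently of everything else. For a given $f$, denote
\[
D_\theta(f,v)^2=\EE_\xi\big[\delta(f,\xi,v)^2\mid\xi_v=*\big]~,
\]
and for $f\sim P_N$ denote
\[
\varepsilon_N(\theta)^2=\frac1N\,\EE\sum_{v}D_\theta(f,v)^2~,\qquad a_N(\theta)=\EE\,F(f,\xi)~.
\]
If $\theta$ is uniform on $(0,1)$, then the number of fixed variables other than $v$ is uniform on $\{0,\ldots,N-1\}$. Hence, by symmetry,
\begin{equation}\label{mix}
\int_0^1\varepsilon_N(\theta)^2\,d\theta=\varepsilon_N^2~.
\end{equation}

We will apply the induction behind (\ref{old}) only to small sets $W$ of variables. Write $\eta\succeq_W\xi$ if $\eta$ is obtained from $\xi$ by fixing some, possibly none, of its free variables in $W$. Let $F_W(f,\eta)$ be the maximum of $F(f,\eta')$ over those $\eta'\succeq_W\eta$ that fix all of $W$. Denote
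\[
R(f,\xi,W)=\sum_{v\in W}\max\big\{|\delta(f,\eta,v)|~:~\eta\succeq_W\xi,~\eta_v=*\big\}~,
\]
where an empty maximum is $0$.

\begin{prop}\label{local}
For every $f$, $W$, $\xi$ and $\eta\succeq_W\xi$,
\[
|F(f,\eta)-F_W(f,\eta)|\le R(f,\xi,W)~.
\]
If $\xi$ is a $\theta$-restriction and $t=\sqrt{2/\theta}$, then
\[
\EE_\xi\,R(f,\xi,W)\le t^{|W|}\sum_{v\in W}D_\theta(f,v)~.
\]
\end{prop}
\begin{proof}
Let $R_v$ be the summand of $R$ that corresponds to $v$. If $v\in W$ is free in $\eta$, then
\[
|F(f,\eta)-F_W(f,\eta)|\le R_v+\max_b\big|F(f,\eta[v\leftarrow b])-F_W(f,\eta[v\leftarrow b])\big|~.
\]
By induction, the left side is at most the sum of $R_v$ over the variables of $W$ that are free in $\eta$. This proves the first claim.

For each $\eta$, a comparison coordinate by coordinate gives $\PP[\eta\succeq_W\xi]\le(2/\theta)^{|W|}\,\PP[\xi=\eta]$. Therefore,
\[
\EE_\xi R_v^2\le\sum_{\eta:\,\eta_v=*}\PP[\eta\succeq_W\xi]\,\delta(f,\eta,v)^2\le t^{2|W|}D_\theta(f,v)^2~.\qedhere
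\]
\end{proof}

\section{Approximate value functions across dimensions}

In this section and the next, the ensemble is convex.

Call the variables in $A=\{1,\ldots,N\}$ {\em old} and those in $B=\{N+1,\ldots,N+M\}$ {\em new}. Let $\nu_A$ be any probability distribution on $A$, let $\nu_B$ be uniform on $B$, and denote
\[
\nu=\frac{N\nu_A+M\nu_B}{N+M}~,\qquad p=1-\Big(\frac N{N+M}\Big)^{K-1}\le\frac{(K-1)M}{N}~.
\]
Define three measures on $K$-tuples of variables:
\[
\Lambda^-=p\,\alpha N\,\nu_A^{\otimes K}~,\qquad \Lambda^B=\alpha M\,\nu_B^{\otimes K}~,
\]
\[
\Lambda^+=\alpha(N+M)\,\nu^{\otimes K}-(1-p)\,\alpha N\,\nu_A^{\otimes K}~.
\]
Thus, $\Lambda^+$ is the part of $\alpha(N+M)\nu^{\otimes K}$ on tuples that contain a new variable. Each of the three has mass at most $\alpha KM$. Let $T^-$, $T^B$ and $T^+$ be sums of random terms whose tuples form Poisson processes with these intensities, and whose weights and predicates are drawn from the ensemble.

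The following is a finite, zero-temperature form of the bound of \cite{ass}, proved by the method of \cite{fl,bgt}.

\begin{prop}\label{interp}
Suppose $U\subseteq A$ contains the support of $\nu_A$. For all nonempty $Y\subseteq\{0,1\}^U$ and $Z\subseteq\{0,1\}^B$, and all functions $\psi:Y\to\bbR$ and $\ell:Z\to\bbR$,
\[
\EE\max_{Y\times Z}(\psi+\ell+T^+)-\EE\max_Y(\psi+T^-)~\ge~\EE\max_Z(\ell+T^B)~.
\]
\end{prop}
\begin{proof}
For $0\le s\le1$, let $H_s$ be the function on $Y\times Z$ obtained by adding to $\psi+\ell$ a Poisson sum of terms with intensity $s\Lambda^++(1-s)(\Lambda^-+\Lambda^B)$. At $s=0$ the maximization separates, so it suffices to show that $\EE\max H_s$ is nondecreasing.

By the differentiation formula for Poisson processes, its derivative is the expected increase of $\max H_s$ caused by one more term, with the tuple of that term integrated against
\begin{equation}\label{signed}
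\Lambda^+-\Lambda^--\Lambda^B=\alpha\big[(N+M)\nu^{\otimes K}-N\nu_A^{\otimes K}-M\nu_B^{\otimes K}\big]~.
\end{equation}
Denote $S(r)=\{x\in Y\times Z:H_s(x)\ge\max H_s-r\}$. For a term $c\beta$, regarded as a function on $Y\times Z$,
\[
\max(H_s+c\beta)-\max H_s=c-\int_0^c{\bf 1}[\beta=0\mbox{ on }S(r)]\,dr~.
\]
Indeed, both sides equal $\max\{0,c-g\}$, where $g$ is the least value of $\max H_s-H_s(x)$ subject to $\beta(x)=1$, and $g=\infty$ if there is no such $x$.

The measure (\ref{signed}) has total mass zero, so the summand $c$ contributes nothing. Let $\mu_A$, $\mu_B$ and $\mu$ be the images of $\nu_A$, $\nu_B$ and $\nu$ under the map $v\mapsto(x_v)_{x\in S(r)}$. The derivative equals
\[
\alpha\,\EE\int_0^c\big[N\,Q_{S(r)}(\mu_A)+M\,Q_{S(r)}(\mu_B)-(N+M)\,Q_{S(r)}(\mu)\big]\,dr~.
\]
It is nonnegative by convexity, because $(N+M)\mu=N\mu_A+M\mu_B$.
\end{proof}

The next proposition transfers this bound from exact maxima to estimators. In its proof, $V$ is evaluated only on sub-instances of instances drawn from $P_N$ and $P_{N+M}$, and never along the interpolation. We write $\kappa_M$ for a quantity of the form $\exp(CM^{K+2})$.

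\begin{prop}\label{step}
For every estimator, $N\ge1$, $M\ge2$ and $\theta\in[\frac1{2M},\frac1M]$,
\[
a_{N+M}(\theta)-a_N(\theta)~\ge~a^*_M-C-\kappa_M\big(\varepsilon_N(\theta)+\varepsilon_{N+M}(\theta)\big)~.
\]
\end{prop}
\begin{proof}
First, we couple the two dimensions. Take $\nu_A$ uniform on $A$. Let $f^0$ be a random instance on $A$ with density $(1-p)\alpha$, and let $\ell(z)=\sum_{v\in B}h_vz_v$. Choose $f^0$, $\ell$, $T^-$ and $T^+$ independently. Then
\[
f^-=f^0+T^-\sim P_N~,\qquad f^+=f^0+\ell+T^+\sim P_{N+M}~.
\]
The total number $J$ of terms in $T^-$ and $T^+$ is Poisson with mean at most $2\alpha KM$. A {\em slot} is a position in one of these terms that holds an old variable. Given all other information about the terms, the slots hold independent uniform elements of $A$.

Let $q=M^3$. Give every slot an independent uniform label in $\{1,\ldots,q\}$, and draw independent uniform $u'_1,\ldots,u'_q\in A$. Let $u_j$ be the variable in the first slot with label $j$, or $u'_j$ if there is no such slot. Then $u_1,\ldots,u_q$ are independent and uniform. They are also independent of the labels and of all information about the terms other than the contents of the slots. Let $U=\{u_1,\ldots,u_q\}$, and let $W$ consist of $U$, $B$ and the variables in the slots. Thus,
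\[
|W|\le I:=q+M+KJ~.
\]

Second, we bound the deviations on $W$. Let $g$ be either $f^-$ or $f^+$, let $N'$ be its dimension, and let $W'$ be the set of its variables that lie in $W$. For this estimate, rename the variables of $g$ by a uniformly random permutation; by invariance this does not affect the quantity being estimated. We claim that, with degrees taken in $g$,
\begin{equation}\label{hit}
\PP[v\in W'\mid g]\le Cq\,(1+\deg v)/N'~.
\end{equation}
Given $g=f^-$, each of its terms belongs to $T^-$ with probability $p$. Given $g=f^+$, the set $B$ is a uniformly random set of $M$ variables, so $v$ lies in $B$ or in a term of $T^+$ with probability at most $(1+K\deg v)M/N'$. In either case, the other members of $W'$ are among the $u_j'$ and the slots of the other Poisson sum. Given $g$, each of these is uniformly distributed, and their expected number is at most $Cq$. This proves (\ref{hit}).

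Since $f^0$ is independent of $(T^-,T^+,W)$, the conditional expectation of $\sum_{v\in W'}(1+\deg v)$, given this triple, is at most $CI$. By the Cauchy--Schwarz inequality and (\ref{hit}), for every $t\ge1$,
\begin{align}
\EE\Big[t^{|W|}\sum_{v\in W'}D_\theta(g,v)\Big]
&\le\Big(\EE\,t^{2I}\sum_{v\in W'}(1+\deg v)\Big)^{1/2}
\Big(\EE\sum_{v\in W'}\frac{D_\theta(g,v)^2}{1+\deg v}\Big)^{1/2}\nonumber\\
&\le C\big(q\,\EE[I\,t^{2I}]\big)^{1/2}\,\varepsilon_{N'}(\theta)~.\label{cs}
\end{align}
Inequality (\ref{cs}) holds for all $M\ge1$ and all $\theta$. In the present range $t^2=2/\theta\le4M$, and
\[
\EE[I\,t^{2I}]\le\EE(8M)^I\le(8M)^{q+M}\exp\big(2\alpha KM(8M)^K\big)\le\kappa_M~.
\]

Third, we pass to exact maxima. Let $\xi$ be a $\theta$-restriction of $A\cup B$. Let $Y$ and $Z$ be the sets of assignments to $W\cap A$ and to $B$, respectively, that agree with the fixed entries of $\xi$. For $y\in Y$, let $\psi(y)=F(f^0,\eta)$, where $\eta$ equals $y$ on $W\cap A$ and $\xi$ on the rest of $A$. By (F),
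\[
\Gamma:=F_W(f^+,\xi)-F_{W\cap A}(f^-,\xi|_A)=\max_{Y\times Z}(\psi+\ell+T^+)-\max_Y(\psi+T^-)~.
\]
Proposition \ref{local} and (\ref{cs}) give
\[
a_{N+M}(\theta)-a_N(\theta)\ge\EE\,\Gamma-\kappa_M\big(\varepsilon_N(\theta)+\varepsilon_{N+M}(\theta)\big)~.
\]

Finally, we remove the dependence of $\psi$ on the added terms. Define $\Gamma'$ by the same difference of maxima, after replacing $W\cap A$ by $U$ and putting $u_j$ in every slot with label $j$. If the labels are distinct, then $\Gamma'=\Gamma$. However large $\psi$ may be, $|\Gamma|$ and $|\Gamma'|$ are at most $M+J$. Hence,
\[
\EE|\Gamma-\Gamma'|\le\EE\big[(M+J)(KJ)^2\big]/q\le C~.
\]
Given $f^0$, $\ell$, $\xi$ and $u_1,\ldots,u_q$, the function $\psi$ in $\Gamma'$ is determined. The modified terms then form Poisson processes with intensities $\Lambda^\pm$, where $\nu_A$ is the empirical distribution of $u_1,\ldots,u_q$. By Proposition \ref{interp},
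\[
\EE\,\Gamma'\ge\EE\max_Z(\ell+T^B)~.
\]
Here $\ell+T^B\sim P_M$. Changing the variable $v$ in an optimal assignment costs at most $1+\deg v$, so
\begin{equation}\label{pin}
\EE\max_Z(\ell+T^B)\ge a_M^*-(1+\alpha K)\,\theta M~.
\end{equation}
Since $\theta M\le1$, the proposition follows.
\end{proof}

Denote by $\bar a_{n,M}$ the average of $a_n(\theta)$ over $\theta\in[\frac1{2M},\frac1M]$, and let
\[
\gamma_M=\sup_{n\ge M}\Big(\frac{a_n^*}n-\frac{a^*_M}M\Big)~.
\]

\begin{prop}\label{sum}
We have $\gamma_M\to0$. For every estimator, $n\ge1$ and $M\ge2$,
\[
\frac{a_n^*-\bar a_{n,M}}n~\le~\gamma_M+\frac CM+\kappa_M\,L_n(V)~.
\]
\end{prop}
\begin{proof}
Write $n=N_0+jM$ with $1\le N_0\le M$. Proposition \ref{local}, with $W$ the set of all variables, gives $a_{N_0}(\theta)\ge-M-\kappa_M\varepsilon_{N_0}(\theta)$. Adding $j$ instances of Proposition \ref{step}, we get
\[
a_n(\theta)\ge j(a_M^*-C)-M-\kappa_M\sum_{N=1}^n\varepsilon_N(\theta)~.
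\]
By (\ref{mix}), the average of $\varepsilon_N(\theta)$ over our interval is at most $\sqrt{2M}\,\varepsilon_N$. Also, $\sum_{N\le n}\varepsilon_N\le nL_n(V)$ and $n/M-1\le j\le n/M$. Thus,
\begin{equation}\label{tele}
\frac{\bar a_{n,M}}n\ge\frac{a_M^*}M-\frac CM-\frac{CM}n-\kappa_M\,L_n(V)~.
\end{equation}
This proves the stated inequality for $n\ge M^2$. For $n<M^2$, Proposition \ref{local} with $W$ the set of all variables, together with the argument for (\ref{pin}), gives
\[
a_n(\theta)\ge a_n^*-C\theta n-(4M)^{M^2/2}\,n\,\varepsilon_n(\theta)~,
\]
which suffices after averaging.

For $V=V^*$ we have $L_n(V)=0$ and $\bar a_{n,M}\le a_n^*$. Then (\ref{tele}) gives $\liminf_n a_n^*/n\ge a_M^*/M-C/M$ for all $M$. Hence $a_n^*/n$ converges, as in \cite{bgt}, and $\gamma_M\to0$.
\end{proof}

We can now state the main inequality.

\begin{theorem}\label{main}
For every convex ensemble there is a constant $C$ such that the function
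\[
\omega(\varepsilon)=\inf_{M\ge2}\Big\{\gamma_M+\frac CM+\exp(CM^{K+2})\,\varepsilon\Big\}
\]
tends to $0$ as $\varepsilon\to0$, and for every $n$ and every estimator $V$,
\[
\frac1n\,\EE_{f\sim P_n}\big[V^*(f)-V(f)\big]~\le~\omega\big(L_n(V)\big)~.
\]
\end{theorem}
\begin{proof}
Let $b_k$ be the expectation of $F(f,\xi)$ when $k$ variables are free and the others are fixed uniformly. A maximum of two numbers is at least their average, so $b_k\ge b_{k-1}-\EE|\delta_k|$, with $\delta_k$ as in (\ref{old}). Hence $\EE V(f)=b_n\ge b_k-n\varepsilon_n$ for every $k$. Since $a_n(\theta)$ is a weighted average of the $b_k$,
\begin{equation}\label{root}
\EE\,V(f)\ge a_n(\theta)-n\,\varepsilon_n~.
\end{equation}
Now average over $\theta$ and apply Proposition \ref{sum}. To see that $\omega(\varepsilon)\to0$, first take $M$ large and then $\varepsilon$ small.
\end{proof}

\begin{remark}\rm
The number $L_n(V)^2/2$ is the mean of $\delta^2$ under a single sampling distribution. Suppose $\EE\,\delta^4$ is bounded under that distribution. Then the loss can be estimated to a given accuracy from a number of samples that does not depend on $n$. Moreover, $(\EE\,\delta^2)^3\le(\EE|\delta|)^2\,\EE\,\delta^4$, so a small mean absolute deviation also suffices.
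\end{remark}

\subsection{Estimators of finite radius}

Call two variables adjacent if they share a term.

\begin{definition}\rm
An estimator has {\em radius} $\rho$ if it is a sum, over the free variables $v$, of a function of the rooted $\rho$-neighborhood of $v$ in the residual instance. This function is required to be bounded by a polynomial in the number of variables and terms in the neighborhood.
\end{definition}

This describes a message-passing network of fixed depth whose outputs are summed. For such estimators the bound is explicit and does not depend on the depth.

\begin{theorem}\label{radius}
If $V$ has finite radius and $L=\limsup_nL_n(V)\le1$, then
\[
\limsup_{n\to\infty}\ \frac1n\,\EE\big[V^*(f)-V(f)\big]~\le~C\,L^{2/(K+3)}~.
\]
\end{theorem}
\begin{proof}
Let $\theta\le1/2$, and use the coupling of Proposition \ref{step} with a single new variable $z$. Below, $o(1)$ refers to $N\to\infty$ with $V$ fixed, uniformly in $\theta$.

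With probability $1-o(1)$, the variables in the slots are at mutual distances greater than $2\rho+2$ in $f^0$. On this event, fixing different slot variables affects disjoint sets of summands of $F(f^0,\cdot)$, so the resulting increments add up. The same holds for adding different terms to $f^0$, provided $z$ is fixed. Neighborhood sizes have bounded moments of all orders, so these increments have bounded second moments, and the exceptional event contributes $o(1)$ to their expectations.

For a free old variable $u$, let
\[
\psi_u(b)=F(f^0,\xi|_A[u\leftarrow b])-\max_{b'}F(f^0,\xi|_A[u\leftarrow b'])~.
\]
Let $Y$ be the set of all completions of $\xi|_A$, and let $\psi(y)=\sum_{u\ {\rm free}}\psi_u(y_u)$. Thus, $\max_Y\psi=0$. For a term $\tau$ on old variables, denote $G(\tau)=\max_Y(\psi+\tau)$. Let
\[
X=\max_b\Big\{h_zb+\sum_{\tau\in T^+}G(\tau|_{z=b})\Big\}-\sum_{\tau\in T^-}G(\tau)~,
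\]
where $b$ ranges over the values allowed by $\xi_z$. The expectation of $X$ is the replica-symmetric functional of \cite{fl,pt}.

First, we compare $X$ with the increment of $F$. Let $\tau$ be a single random term of the kind that occurs in $T^-$, and let $W$ be its set of variables. By (F) and additivity,
\[
F_W(f^0+\tau,\xi|_A)-F_W(f^0,\xi|_A)=G(\tau)
\]
with probability $1-o(1)$, and both sides always lie in $[0,1]$. The instances $f^0$ and $f^0+\tau$ are distributed as $f^-$ conditioned on $T^-$ having no term and one term, respectively. Both events have probability at least $1/C$, because the masses of $\Lambda^\pm$ lie in $[\alpha/2,\alpha K]$. For $f^0$ the variables of $W$ are independent uniform ones, and for $f^0+\tau$ we may use (\ref{cs}) with $M=t=1$. In both cases $\EE\sum_{v\in W}D_\theta\le C\varepsilon_N(\theta)$. By Proposition \ref{local}, the increment of $F$ caused by $\tau$ is within $C\theta^{-K/2}\varepsilon_N(\theta)+o(1)$ of $G(\tau)$ in mean absolute value.

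The same argument applies to a term of $T^+$ with $z$ fixed to $b$. Here we condition $f^+$ on $T^+$ having one term, condition on $\xi_z=*$, which has probability at least $1/2$, and take $\eta=\xi[z\leftarrow b]$ in Proposition \ref{local}. Now sum over the terms, and branch on $z$ if it is free, at an expected cost of at most $\varepsilon_{N+1}(\theta)$. We obtain
\begin{equation}\label{one}
a_{N+1}(\theta)-a_N(\theta)\ge\EE X-C\theta^{-K/2}\big(\varepsilon_N(\theta)+\varepsilon_{N+1}(\theta)\big)-o(1)~.
\end{equation}

Second, apply Proposition \ref{interp} to this $\psi$, with $\nu_A$ uniform and any fixed $M$. The intensities for $M$ new variables differ by $o(1)$, in total variation, from those of $M$ independent one-variable experiments. With probability $1-o(1)$, all the slots hold distinct variables. Since $\psi$ is a sum of functions of single variables, the difference of the two maxima is then a sum of $M$ copies of $X$. That difference is always bounded by $M+J$. By (\ref{pin}),
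\[
\EE X\ge a^*_M/M-C\theta-o(1)~.
\]

Finally, sum (\ref{one}) over $N<n$, average over $\theta\in[\theta_0/2,\theta_0]$ using (\ref{mix}), and apply (\ref{root}). Letting $n\to\infty$ and then $M\to\infty$, we get the bound $C\theta_0+C\theta_0^{-(K+1)/2}L$. Take $\theta_0=\frac12L^{2/(K+3)}$, or let $\theta_0\to0$ if $L=0$.
\end{proof}

\section{Two approaches to generating solutions}\label{sec:sol}

\subsection{Fixing the variables sequentially}

As in \cite{mwds}, fix the variables one at a time, each to a value that maximizes $F$. Denote the result by $x^V$, and denote by $\varepsilon^{\rm path}$ the expected average of $|\delta|$ over the $n$ steps of this process. This quantity can also be sampled without solved instances.

\begin{theorem}\label{seq}
For every $n$ and every estimator $V$,
\begin{align*}
\tfrac1n\,\EE\big[V^*(f)-f(x^V)\big]&\le\omega(L_n(V))+\varepsilon^{\rm path}~,\\
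\tfrac1n\,\EE\,\big|V^*(f)-V(f)\big|&\le\omega(L_n(V))+2\,\varepsilon^{\rm path}~.
\end{align*}
In particular, for all $\lambda,\pi>0$ there is an $\varepsilon>0$, independent of $n$ and $V$, such that if $L_n(V)\le\varepsilon$ and $\varepsilon^{\rm path}\le\varepsilon$, then
\[
\PP\big[f(x^V)\ge V^*(f)-\lambda n\big]\ge1-\pi~.
\]
\end{theorem}
\begin{proof}
Each step changes $F$ by exactly $\delta$, so $\EE|f(x^V)-V(f)|\le n\,\varepsilon^{\rm path}$. The first inequality now follows from Theorem \ref{main}. Since $V^*(f)-f(x^V)\ge0$, the second follows from the triangle inequality, and the last claim from Markov's inequality.
\end{proof}

\subsection{Fixing the variables simultaneously}

One aim of \cite{mwds} is to avoid evaluating policies during training. Under two further assumptions, the loss $L_n(V)$ alone suffices.

An estimator is {\em homogeneous} if multiplying all the weights by a positive number multiplies its value by that number. The exact optimum is homogeneous, and a network can be made so by normalizing its input. An ensemble is {\em smooth} if $h$ and $c$ have densities that are twice continuously differentiable on $\bbR$. Every ensemble, including an unweighted one, becomes smooth after an arbitrarily small random perturbation of the weights. This preserves convexity and changes the objective by an arbitrarily small multiple of $n+m$.

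Given $M$, draw $\theta$ uniformly from $[\frac1{2M},\frac1M]$ and draw a $\theta$-restriction $\xi$. Let $\hat x$ agree with the fixed entries of $\xi$. For every free $v$, let $\hat x_v=1$ if and only if
\[
\Delta_v:=F(f,\xi[v\leftarrow1])-F(f,\xi[v\leftarrow0])>0~.
\]

\begin{theorem}\label{par}
For every smooth convex ensemble there is a constant $C$ such that, for all $n$, all $M\ge2$ and every homogeneous estimator $V$,
\[
\frac1n\,\EE\big[V^*(f)-f(\hat x)\big]~\le~\gamma_M+\frac CM+\exp(CM^{K+2})\,L_n(V)~.
\]
\end{theorem}
\begin{proof}
Fix $\theta$. Write $f=\sum_{i=1}^dw_i\,g_i$, where $d=n+m$, the $w_i$ are the weights, and each $g_i$ is a variable or a predicate. Let $p_i$ be the density of $w_i$, and denote
\[
s_i=-1-w_i\,p_i'(w_i)/p_i(w_i)~.
\]
Since $p_i\ge0$, we have $(p_i')^2\le2\|p_i''\|_\infty\,p_i$. The support is bounded, so $\EE s_i^2\le C$. Integration by parts gives
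\begin{equation}\label{parts}
\EE[s_i\,G(w_i)]=\EE[w_i\,G'(w_i)]
\end{equation}
for every Lipschitz function $G$.

First, we need a form of Euler's identity that requires no differentiability of $V$. Condition on everything except the weights, and let $P=\prod_ip_i$. Then $P\sum_is_i=-d\,P-w\cdot\nabla P$. On each ray $w=r\sigma$, where $\sigma$ is a unit vector,
\[
\int_0^\infty r^d\big(-d\,P-r\,\partial_rP\big)\,dr=\int_0^\infty r^d\,P\,dr~.
\]
As a function of the weights, $F$ satisfies $F(r\sigma)=rF(\sigma)$. Multiply by $F(\sigma)$, integrate over $\sigma$, and remove the conditioning. Fubini's theorem applies because $F$ and $\sum_i|s_i|$ are square-integrable. We get
\begin{equation}\label{euler}
a_n(\theta)=\EE\sum_is_i\,F(f,\xi)~.
\end{equation}

Second, let $W_i$ be the set of variables of $g_i$, let $R_i=R(f,\xi,W_i)$, and let $\eta^i$ attain the maximum that defines $F_{W_i}(f,\xi)$. If $\eta$ fixes $W_i$, then $F(f,\eta)-w_i\,g_i(\eta)$ does not depend on $w_i$. Hence $F_{W_i}(f,\xi)$ is a Lipschitz function of $w_i$, with derivative $g_i(\eta^i)$ almost everywhere. By (\ref{parts}), (\ref{euler}) and Proposition \ref{local},
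\[
a_n(\theta)\le\EE\sum_iw_i\,g_i(\eta^i)+\EE\sum_i|s_i|\,R_i~.
\]

Third, we compare $\eta^i$ with $\hat x$. If they differ at $v\in W_i$, then $v$ is free in $\xi$, and Proposition \ref{local} gives
\[
F_{W_i}(f,\xi)-R_i\le F(f,\xi[v\leftarrow\eta^i_v])\le F(f,\xi[v\leftarrow\hat x_v])\le F_{W_i}(f,\xi)+R_i~.
\]
Thus $|\Delta_v|\le2R_i$. Considering the cases $R_i\ge1/M$ and $R_i<1/M$, we get
\[
|g_i(\eta^i)-g_i(\hat x)|\le MR_i+\sum_{v\in W_i\ {\rm free}}{\bf1}\big[|\Delta_v|\le2/M\big]~.
\]
The difference $\Delta_v-h_v$ does not depend on $h_v$, and $h_v$ has a bounded density. Given everything except $h_v$, each indicator therefore has expectation at most $C/M$. It follows that
\[
a_n(\theta)\le\EE f(\hat x)+\frac{Cn}M+\EE\sum_i(|s_i|+M)\,R_i~.
\]
By Proposition \ref{local} and the Cauchy--Schwarz inequality, the last expectation is at most
\[
(4M)^{K/2}\,\EE\sum_vD_\theta(f,v)\sum_{i:\,v\in W_i}(|s_i|+M)\le CM^{1+K/2}\,n\,\varepsilon_n(\theta)~.
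\]
Average over $\theta$ and apply (\ref{mix}) and Proposition \ref{sum}.
\end{proof}

\section{Examples}\label{sec:ex}

Denote by ${\bf0}$ and ${\bf1}$ the two constant vectors in $\{0,1\}^S$.

\subsection{Maximum Weighted Satisfiability}

Let $\beta$ be a disjunction of $K$ literals with independent uniform signs. It vanishes on all of $S$ exactly when each literal does. Hence,
\[
Q_S(\mu)=\Big(\frac{\mu({\bf0})+\mu({\bf1})}2\Big)^K~,
\]
which is convex. The theorems above apply for every $K$ and every clause density.

\subsection{Maximum weighted independent set}

Let $K=2$, $\alpha=d/2$ and $\beta=1-x_1x_2$. Then $Q_S(\mu)=\mu({\bf1})^2$ is convex. The terms are the edges of a random graph that agrees with $G(n,d/n)$ up to a bounded expected number of edges.

Suppose the node weights are nonnegative and never exceed an edge weight. From any $x$, dropping the lighter endpoint of each violated edge leaves an independent set of weight at least $f(x)-\sum_ic_i$. Thus, $V^*(f)-\sum_ic_i$ is the maximum weight of an independent set, and Section \ref{sec:sol} yields nearly optimal independent sets.

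For $d<1$, homogeneous estimators of finite radius attain an arbitrarily small loss. Take the sum of the exact optima of the residual components with at most $\rho$ nodes. The deviation vanishes on those components, and on any other component it is bounded by the number of its nodes and edges. Component sizes have exponential tails, so the loss tends to $0$ as $\rho\to\infty$, uniformly in $n$. For large $d$, the loss of such estimators is bounded away from zero.

\begin{prop}
Let $h$ and $c$ have twice continuously differentiable densities supported in $[0.45,0.5]$ and $[0.5,1]$, respectively. For every sufficiently large $d$ there is an $\varepsilon_0>0$ such that every homogeneous estimator of finite radius, whatever its radius, satisfies $\liminf_nL_n(V)\ge\varepsilon_0$.
\end{prop}
\begin{proof}
Denote $\lambda=(\log d)/d$. We use two known facts, valid for large $d$. The independence number of $G(n,d/n)$ is at least $1.9\lambda n$ with probability tending to one \cite{frieze}. An independent set selected by a rule of bounded radius from independent random labels has expected size at most $(1.1\lambda+o(1))n$ \cite[Theorem 4.1]{rv}.

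For each $\theta$, the independent set obtained from $\hat x$ is selected by such a rule, with the weights and $\xi$ generated from the labels. Hence, for every $M$ and all large $n$,
\[
\tfrac1n\,\EE[V^*(f)-f(\hat x)]\ge(0.45\cdot1.9-0.5\cdot1.1)\lambda-o(1)\ge0.3\lambda~.
\]
In Theorem \ref{par}, choose $M$ with $\gamma_M+C/M\le0.1\lambda$. The claim follows with $\varepsilon_0=0.2\lambda\exp(-CM^{K+2})$.
\end{proof}

\subsection{The Maximum-Cut Problem}

Let $K=2$, and let $\beta(x_1,x_2)=1$ if and only if $x_1\ne x_2$. Then
\[
Q_S(\mu)=\sum_{\sigma\in\{0,1\}^S}\mu(\sigma)^2
\]
is convex. With $h=0$, Theorems \ref{main}, \ref{radius} and \ref{seq} apply to weighted and unweighted cuts at every average degree. Theorem \ref{par} applies after a small perturbation of $h$ and $c$.

\subsection{Two cases in which the inequality fails}

Neither the restriction to residual instances nor convexity can be dropped.

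\begin{prop}
Theorem \ref{main} fails if $F(f,\xi)$ may depend on the whole of $f$.
\end{prop}
\begin{proof}
Take the independent-set ensemble with $h=c=1$ and $\alpha=4$. Let $F(f,\xi)=f(\xi)$ if no variable is free. Otherwise, let $F(f,\xi)$ be the smaller of $m$ and the best value of a completion of $\xi$. Truncation commutes with maximization, so $\delta=0$ unless exactly one variable is free. In that case $\delta$ is the positive part of $f(x)-m$ for the better of the two completions $x$.

For a uniformly random $x$ with $s$ ones, $f(x)-m$ equals $s$ minus a Poisson variable of mean $4s^2/N$. It is at most $N$, and it is positive with probability $e^{-\Omega(N)}$. Thus, $\varepsilon_N\to0$ and $L_n\to0$. However, the estimate at the root is $m$, while $V^*(f)-m$ is at least the number of isolated nodes, whose expectation is at least $e^{-8}n$.
\end{proof}

\begin{prop}
There are an ensemble and an estimator such that $L_n(V)\to0$ and $\EE[V^*(f)-V(f)]\ge0.9\,n-O(1)$.
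\end{prop}
\begin{proof}
Take $\beta=x_1\cdots x_K$, $c=1$, $h=-1$ and $\alpha=2$. Choose $K$ so large that $\lambda=2K(2/3)^{K-1}$ satisfies $e\lambda\le2^{-20}$. On a residual instance with $k$ variables, let $V$ be the maximum over assignments with at most $k/10$ ones.

Let $N\ge60$. Except with probability $e^{-\Omega(N)}$, the sampled restriction has at most $0.55N$ ones. Given such a restriction, consider a set of $s\le k/10+1$ free variables. Setting exactly these free variables to $1$, rather than none, costs $s$. It gains a Poisson number of terms with mean at most $\lambda s$, so the gain is at least $s$ with probability at most $(e\lambda)^s$. By a union bound, except with probability $4\cdot2^{-k}$, every set with $(k-1)/10<s\le k/10+1$ is worse than the empty set.

The two maxima compared in $\delta$ both range over families that contain all sets of size at most $(k-1)/10$, and no set of size above $k/10+1$. Hence $\delta=0$ outside the exceptional events. Also, $|\delta|$ never exceeds the number of terms that contain a free variable, and this number has fourth moment $O(k^4)$. Therefore,
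\[
\varepsilon_N^2\le\frac CN\sum_{k=1}^Nk^2\big(2^{-k}+e^{-\Omega(N)}\big)^{1/2}\to0~,
\]
and $L_n(V)\to0$.

At the root, the same union bound shows that, except with probability $4\cdot2^{-n}$, every set of $\lfloor n/10\rfloor+1$ variables contains at most $n/10$ terms. Thus, $\EE V(f)\le n/10+O(1)$. The all-ones assignment gives $a_n^*\ge\EE\,m-n=n$.
\end{proof}

\end{document}
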